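# Double-Parallel Monte Carlo with Subsets of Polylogarithmic Size for Analytic Models of Bounded Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Double-Parallel Monte Carlo approximates a posterior by recentering and mixing the powered posteriors of $k$ data subsets. Xue and Liang (2019) justified it for Laplace-regular models and $k=o(n^{1/2})$. This paper shows that a suitable partition of the data removes both restrictions when two conditions hold: the observations are i.i.d. on a cube of fixed dimension $d$ with density bounded below, and the log-likelihood is uniformly analytic in the observation. For any fixed $\gamma>0$, the whole sample can with high probability be divided into subsets of size $O((\log n)^{2d})$ so that every subposterior agrees with the full posterior up to a factor $1\pm n^{-\gamma}$. One partition serves all such models and priors, and the parameter space may be discrete or infinite dimensional. If the data density is also bounded above, the order $(\log n)^{2d}$ is optimal among partition rules that do not use the model.

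**Keywords:** Divide-and-Combine; Subset Posterior Aggregation; Balanced Partition; Discrepancy; Chebyshev-Type Cubature

## 1 Introduction

An MCMC sampler usually reads every observation at every iteration, which makes it expensive for large datasets. Embarrassingly parallel methods divide the $n$ observations among $k$ machines, run a sampler on each, and merge the outputs once. The cost of an iteration is then governed by the subset size $m=n/k$. It is therefore important to know how small $m$ can be.

Many merging rules are available. Scott *et al.* (2016) average the subset draws, and Neiswanger *et al.* (2014) multiply density estimates. Minsker *et al.* (2014) raise each subset likelihood to the power $k$, so that it has the scale of the full likelihood. With these powered posteriors, Li *et al.* (2017) obtain root-$n$ accuracy for scalar functionals without restricting $k$, provided the subset maximum likelihood estimator is unbiased. Wu and Robert (2017) and Xue and Liang (2019) shift the powered posteriors to a common mean and mix them. For this mixture, the latter authors obtain a mean error of $O_p(m^{-1})$ and a variance error of $o_p(n^{-1})$, assuming Laplace regularity and $k=o(n^{1/2})$. They leave general discrete parameter spaces open.

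For random partitions, the restriction on $k$ reflects a bias of order $1/m$ that averaging does not remove. The usual remedies change the merging step. Zhang *et al.* (2013) correct the bias of point estimators, which allows $k=o(n^{2/3})$. Jordan *et al.* (2019) use further rounds of communication. Huggins *et al.* (2017) and Montagnani *et al.* (2026) transmit polynomial approximations of the log-likelihood, and Pagani *et al.* (2026) combine subposteriors by sequential Monte Carlo.

Other work chooses the data instead. Bayesian coresets (Huggins *et al.*, 2016) select one weighted subset, and kernel thinning (Dwivedi and Mackey, 2024) selects an unweighted one. Optimized assignment can balance a few large groups far better than randomization (Bertsimas *et al.*, 2015; Turner *et al.*, 2020). These results do not provide what is needed here: nearly $n$ small, unweighted, disjoint subsets that exhaust the sample, each reproducing sample averages with error $o(1/n)$.

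In this paper, we construct such a partition and leave the merging rule unchanged. We assume that the data have a density bounded below on $[-1,1]^d$ and that the log-likelihood is uniformly analytic in the observation. Then $k$ may be of order $n/(\log n)^{2d}$, and the errors considered by Xue and Liang can be made smaller than any fixed power of $n$. No smoothness in the parameter, identifiability or asymptotic normality is needed. When the density is also bounded above, we prove a matching lower bound for rules that do not use the model.

Section 2 states the main results. Section 3 describes the partition and the algorithm, Section 4 gives examples, and Section 5 discusses limitations. Proofs are in the appendices.

## 2 Subset Posterior Aggregation

Let $X_1,\dots,X_n$ be independent with law $P$ on $[-1,1]^d$, where $d$ is fixed. Consider a model $f(x|\theta)$ and a prior $g$ on a measurable space $\Theta$. Given a partition $S_1,\dots,S_k$ of the sample with sizes $m_j$, the full posterior and the subposteriors are

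$$\pi(d\theta)\propto\prod_{i=1}^n f(X_i|\theta)\,g(d\theta),\qquad \tilde\pi_j(d\theta)\propto\prod_{i\in S_j} f(X_i|\theta)^{n/m_j}\,g(d\theta).\tag{1}$$

When $\Theta\subset\mathbb R^p$, let $\mu^{(j)}$ be the mean of $\tilde\pi_j$ and let $\hat\mu=k^{-1}\sum_j\mu^{(j)}$. The Double-Parallel approximation is

$$\tilde\pi(\cdot)=\frac1k\sum_{j=1}^k\tilde\pi_j(\,\cdot-\hat\mu+\mu^{(j)}).\tag{2}$$

For $\rho>1$, let $\mathcal E_\rho\subset\mathbb C$ be the closed region bounded by the ellipse with foci $\pm1$ and sum of semiaxes $\rho$. We use two assumptions.

**A1** For some $c_0>0$, $P$ dominates $c_0$ times Lebesgue measure on $[-1,1]^d$.

**A2** The posterior $\pi$ is proper, and $\log f(x|\theta)=\ell_\theta(x)+s_1(\theta)+s_2(x)$. For every $\theta$, the function $\ell_\theta$ extends holomorphically to a neighborhood of $\mathcal E_\rho^d$ and satisfies $|\ell_\theta|\le n^{\gamma_0}$ on $\mathcal E_\rho^d$.

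The constants $\rho>1$ and $\gamma_0>0$ are fixed. The model, prior and parameter space may change with $n$, and $P$ need not belong to the model. We write $W$ for the Wasserstein distance of order 2.

**Theorem 1.** *Assume A1 and fix $\rho$, $\gamma_0$ and $\gamma>0$. There is a constant $C$ such that the following holds for all large $n$ and all*

$$k\le \frac{n}{C(\log n)^{2d}}.\tag{3}$$

*A randomized rule, using only the data and these constants, gives a partition into $k$ subsets whose sizes differ by at most one. With probability at least $1-\exp(-n^{1/5})$, simultaneously for all models and priors satisfying A2,*

$$\max_j\sup_\theta\Big|\frac{d\tilde\pi_j}{d\pi}(\theta)-1\Big|\le n^{-\gamma}.\tag{4}$$

*On the same event, if $\Theta\subset\mathbb R^p$ and $\pi$ has finite covariance matrix $\Sigma$, then for every $\theta^*\in\mathbb R^p$,*

$$\|E_{\tilde\pi}\theta-E_\pi\theta\|_2\le n^{-\gamma}(\operatorname{tr}\Sigma)^{1/2},\tag{5}$$

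$$(1-n^{-\gamma})\Sigma\preceq \operatorname{Var}_{\tilde\pi}\theta\preceq(1+n^{-\gamma})\Sigma,\tag{6}$$

$$|W^2(\tilde\pi,\delta_{\theta^*})-W^2(\pi,\delta_{\theta^*})|\le n^{-\gamma}W^2(\pi,\delta_{\theta^*}),\tag{7}$$

$$W^2(\tilde\pi,\pi)\le n^{-\gamma}\operatorname{tr}\Sigma.\tag{8}$$

Equations (5)–(7) sharpen the three conclusions of Theorem 1 of Xue and Liang (2019), and (8) compares the two distributions directly. The bounds are relative, so they remain informative at any posterior contraction rate. On a discrete or other non-Euclidean space one omits the recentering, and (4) controls the posterior probability of every event.

Categorical variables can be included by using a separate power for each category.

**Corollary 1.** *Let $X=(Y,Z)$, where $Y$ takes finitely many values, each with fixed positive probability. Suppose that A1 holds for each conditional law of $Z$, and that A2 holds for each function $z\mapsto\log f(y,z|\theta)$. Partition each category separately. In (1), give category $y$ the power $n_y/m_{jy}$, where $n_y$ and $m_{jy}$ are its counts in the sample and in $S_j$. Then, under (3) with a suitable $C$, the bounds (4)–(8) hold with probability tending to one.*

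The next theorem shows that (3) cannot be improved in order, even if only the posterior mean in a regular model is of interest.

**Theorem 2.** *Let $P$ have a density on $[-1,1]^d$ bounded between two positive constants, and fix $\rho>1$. There is $c>0$ with the following property. Take any sequence of possibly randomized partition rules that do not use the model and whose subsets are nonempty and of size at most $c(\log n)^{2d}$. Then there is a fixed one-parameter exponential family, with a smooth positive prior on a compact interval, such that:*

*(i) the model satisfies A2, contains $P$ at an interior point $\theta^*$, and has $W^2(\pi,\delta_{\theta^*})=O_p(n^{-1})$;*

*(ii) along a subsequence, $\Pr\{|E_{\tilde\pi}\theta-E_\pi\theta|\ge n^{-1/3}\}\to1$.*

Thus, below the threshold, the aggregated mean can miss by an unbounded number of posterior standard deviations.

## 3 Balanced Double Parallel Monte Carlo

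### 3.1 The balanced partition

Let $V_r$ be the space of real polynomials of degree at most $r$ in each of $d$ variables. Write $P_n$ for the sample average and $P_S$ for the average over a subset $S$. Theorem 1 rests on the following result.

**Theorem 3.** *Assume A1 and fix $\gamma>0$. There is $C_*=C_*(d,c_0,\gamma)$ such that the following holds for all large $n$. If $\log n\le r\le n^{1/(5d)}$ and $n/k\ge C_*r^{2d}$, a randomized rule gives a partition into $k$ subsets, with sizes differing by at most one, such that with probability at least $1-\exp(-n^{1/5})$,*

$$|P_{S_j}q-P_nq|\le n^{-\gamma}\|q\|_\infty\qquad\text{for all }j\text{ and all }q\in V_r.$$

Removing good subsets one at a time gives no control over the last observations. We therefore set aside, in advance, small blocks of observations with prescribed local moments. The other observations are divided by linear-algebraic rounding. The blocks are then exchanged among the subsets in $O(\log\log n)$ rounds, each of which roughly squares the error bound. A theorem of Hall (1952) lets all subsets receive their corrections at once, with no block left over. Each round uses a slightly different dilation of the cube, which prevents an extra factor $\log\log n$ in the subset size.

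Several ingredients come from earlier work. Reserving a structure to remove a later error is the absorption idea of Rödl *et al.* (2006), and cancellation at successive scales goes back to Karmarkar and Karp (1982). The rounding is that of Beck and Fiala (1981); see Doerr and Srivastav (2003) for many colors. Sampling inequalities for gradients were used to construct spherical designs by Bondarenko *et al.* (2013), and densities of random moment vectors were used for cubature by Peled (2010). The obstruction behind Theorem 2 is Bernstein's (1937) bound for equal-weight quadrature; see Korevaar and Meyers (1994) for several dimensions.

### 3.2 The algorithm

- (Balanced partition) Apply Theorem 3 with $r$ equal to a large multiple of $\log n$.
- (Parallel simulation) Sample from each $\tilde\pi_j$ on its own machine, using Pop-SAMC as in Xue and Liang (2019) or any other valid sampler.
- (Aggregation) Pool the draws, after recentering as in (2) if the parameter is continuous and Euclidean.

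Our bounds concern the target distributions. Monte Carlo error is additional.

## 4 Examples

### 4.1 Logistic Regression

On a bounded set of coefficients, the logistic log-likelihood satisfies A2 in the covariates. Indeed, for $\rho$ near one the linear predictor $w$ has $|\operatorname{Im}w|\le\pi/2$, so $\operatorname{Re}(1+e^w)\ge1$. Concavity extends the conclusions to unbounded priors.

**Corollary 2.** *Consider a fixed, correctly specified logistic regression whose covariates satisfy A1. Let the prior be a probability measure with finite second moment that charges every neighborhood of the true value $\theta^*$. Use the powers of Corollary 1 and assume (3), where the rule and $C$ may depend on an upper bound for $\|\theta^*\|_2$. Then*

$$\max_j\|\tilde\pi_j-\pi\|_{TV},\qquad E_{\tilde\pi}\theta-E_\pi\theta,\qquad \operatorname{Var}_{\tilde\pi}\theta-\operatorname{Var}_\pi\theta$$

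*are all $O_p(n^{-\gamma})$.*

Spike-and-slab priors with point masses at zero are allowed. The uncentered subposteriors then recover the posterior probabilities of the submodels.

### 4.2 Mixture Models

Let $f(\cdot|\theta)$ be a mixture of Gaussian densities truncated to the cube. Suppose that the means lie in a bounded set and the covariance eigenvalues lie in a compact subinterval of $(0,\infty)$. For $\rho$ near one, every component has argument in $[-\pi/4,\pi/4]$ on $\mathcal E_\rho^d$, and its modulus is bounded above and below. Every mixture therefore has a uniformly bounded holomorphic logarithm, and A2 holds for any proper prior.

Under A1, equation (4) thus covers overfitted mixtures, an unknown number of components, and Dirichlet process mixtures. These models are outside the scope of Laplace's method.

## 5 Discussion

For analytic models of data with a density bounded above and below on a cube, $(\log n)^{2d}$ is the exact order of the subset size that Double-Parallel Monte Carlo needs when the partition does not use the model. At a large multiple of this size, every subposterior is already accurate. At a small multiple, even the aggregate can fail.

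Our assumptions and those of Xue and Liang (2019) are not nested. We drop regularity in $\theta$, but we require bounded data and regularity in $x$. The partition needs access to the whole dataset before it is distributed, although it can then be reused for every model satisfying A2. Its constants are large and grow with $d$, and we make no claim that the construction is fast in practice. A practical implementation and an extension to unbounded data remain open.

## Appendix A: Proof of Theorem 1 and the Corollaries

**Theorem 1.** Let $T_\alpha$ denote the product Chebyshev polynomials. By A2 and the classical coefficient bound applied in each variable (Trefethen, 2013, Theorem 8.1), the coefficient of $T_\alpha$ in $\ell_\theta$ is at most $2^dn^{\gamma_0}\rho^{-|\alpha|}$ in absolute value. Truncation to $V_r$ therefore has uniform error $O(n^{\gamma_0}\rho^{-r})$.

Put $\gamma'=\gamma+\gamma_0+2$ and $r=\lceil\max(1,\gamma'/\log\rho)\log n\rceil$. Theorem 3 with exponent $\gamma'$ gives

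$$\max_j\sup_\theta\ n|P_{S_j}\ell_\theta-P_n\ell_\theta|=O(n^{-\gamma-1}).\tag{9}$$

The term $s_1$ contributes $ns_1(\theta)$ to both log-likelihoods in (1), and $s_2$ cancels on normalization. Hence $|d\tilde\pi_j/d\pi-1|\le\varepsilon$ with $\varepsilon=O(n^{-\gamma-1})$, which proves (4).

Let $\mu=E_\pi\theta$. Since $\mu^{(j)}-\mu=E_\pi\{(d\tilde\pi_j/d\pi-1)(\theta-\mu)\}$, we have $\|\mu^{(j)}-\mu\|_2\le\varepsilon(\operatorname{tr}\Sigma)^{1/2}$. The identity $\operatorname{Var}(v^T\theta)=\min_cE(v^T\theta-c)^2$ places the covariance of $\tilde\pi_j$ between $(1-\varepsilon)\Sigma$ and $(1+\varepsilon)\Sigma$. The mean and covariance of $\tilde\pi$ are the averages of those of the $\tilde\pi_j$, so (5) and (6) follow.

Because $W^2(\pi,\delta_{\theta^*})=\|\mu-\theta^*\|_2^2+\operatorname{tr}\Sigma$, and likewise for $\tilde\pi$, the left side of (7) is at most $3\varepsilon W^2(\pi,\delta_{\theta^*})$.

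A coupling that leaves the common mass in place gives

$$W^2(\tilde\pi_j,\pi)\le2\int\|\theta-\mu\|_2^2\,d|\tilde\pi_j-\pi|\le2\varepsilon\operatorname{tr}\Sigma.$$

Each shift in (2) has length at most $2\varepsilon(\operatorname{tr}\Sigma)^{1/2}$. The triangle inequality and convexity of $W^2$ prove (8). ∎

**Corollary 1.** Condition on the categories. With probability tending to one, every $n_y$ exceeds a fixed multiple of $n$. Apply Theorem 3 within each category and add the resulting bounds (9). The rest of the proof is unchanged. ∎

**Corollary 2.** Both response probabilities are bounded away from zero, so the conditional covariate laws satisfy A1. Let $\mathcal L$ and $\mathcal L_j$ be the full and powered log-likelihoods, and let $U$ be the closed unit ball around $\theta^*$. As above, $\max_j\sup_U|\mathcal L_j-\mathcal L|\le n^{-\gamma}$ with probability tending to one.

On $U$, the function $\mathcal L/n$ converges uniformly to a strictly concave function maximized at $\theta^*$. Hence there is $c>0$ such that, with probability tending to one, $\mathcal L$ and all $\mathcal L_j$ are at most $\mathcal L(\theta^*)-2cn$ on $\partial U$ and at least $\mathcal L(\theta^*)-cn$ on a fixed small ball around $\theta^*$. By concavity the upper bound persists outside $U$.

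Thus all these posteriors have mass and second moment $O(e^{-cn})$ outside $U$. Their normalized restrictions to $U$ have density ratios $1+O(n^{-\gamma})$, and the claims follow. ∎

## Appendix B: Proof of Theorem 3

### B.1 Three combinatorial lemmas

**Lemma 1.** *Let $k\ge2$, and let $v_1,v_2,\dots$ be functions with values in $[-1,1]$ on a finite set whose size is divisible by $k$. The set can be split into $k$ parts of equal size so that, for every $l$, the sum of $v_l$ over each part is within $2l+4$ of $1/k$ times its total.*

*Proof.* Put $v_0=1$. Start from the fractional assignment $x_{ij}=1/k$ of item $i$ to part $j$. Call an entry free if it lies in $(0,1)$. Let $F_j$ be the number of free entries in column $j$, and let $F=\sum_jF_j$.

We vary only the free entries. We preserve all row sums, and we preserve $\sum_ix_{ij}v_l(i)$ whenever $l+1<F_j/2$. A row containing a free entry contains at least two, so the rows impose at most $F/2$ equations. If $F>0$, the columns impose fewer than $F/2$. We can therefore move until another entry reaches 0 or 1. Repeating this gives a partition.

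When the equation for $(j,l)$ is released, column $j$ has at most $2l+2$ free entries. Its final error is thus at most $2l+2$. In particular, each part is within two items of the required size. Equalizing the sizes changes each part by at most two items. ∎

**Lemma 2.** *For integers $K\ge2$ and $L\ge1$, consider the following $2L+2$ lists of length $K$:*

$$\pm K^l(0,1,\dots,K-1)\quad(0\le l<L),\qquad \pm K^L(1,\dots,1,0,\dots,0),$$

*where the last two lists have $\lfloor K/2\rfloor$ nonzero entries. Let $z_1,\dots,z_K$ be integers with sum zero and $|z_j|\le K^L$. Then the lists can be permuted separately so that their $j$th entries add up to $z_j$ for every $j$.*

*Proof.* Hall (1952) proved that any $K$ elements, not necessarily distinct, with sum zero in an abelian group of order $K$ can be written as $a_j-a_j'$, where $(a_j)$ and $(a'_j)$ both enumerate the group. Apply this modulo $K$ to arrange the two lists with $l=0$.

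The integers $(z_j-a_j+a'_j)/K$ have sum zero. Their absolute values are below $K^{L-1}+1$, hence at most $K^{L-1}$. After $L$ such steps, the remaining values lie in $\{-1,0,1\}$, with the same number $s$ of each sign. Give these indices the corresponding nonzero entries of the last two lists. Place the other $\lfloor K/2\rfloor-s\le K-2s$ pairs of nonzero entries at indices with value zero, where they cancel. ∎

Fix $L\ge2$ and let $\psi(v)=(v^\alpha)_{1\le|\alpha|<L}\in\mathbb R^D$ for $v\in[-1,1]^d$.

**Lemma 3.** *There are an integer $b$, a vector $w\in\mathbb R^D$ and constants $\sigma,c>0$, depending only on $d$ and $L$, with the following property. Fix $y$ with $\|y-w\|_\infty\le\sigma$, and draw $M$ independent uniform points in $[-1,1]^d$. For $M\ge M_0(d,L)$, with probability at least $1-e^{-cM}$, there are at least $cM$ disjoint sets of $b$ points, each satisfying $\|\sum\psi(v)-y\|_\infty\le M^{-L}$.*

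*Proof.* We use the van der Corput estimate (Carbery *et al.*, 1999). For a real polynomial $q$ of total degree at most $L$, it bounds $|\int_{[-1,1]^d}e^{iq}|$ by $C_{d,L}|q|^{-1/L}$, where $|q|$ is the sum of the absolute values of the nonconstant coefficients. By Fourier inversion, the sum of $\psi$ over at least $LD+1$ independent uniform points has a bounded continuous density.

Take $b=2LD+1$. Choose $w$ and $\sigma$ so that the density for $b$ points is bounded below on the cube of radius $2\sigma$ around $w$.

Put $\delta=M^{-L}$, and call a $b$-set good if it satisfies the required inequality. Let $Z$ count the good sets. Let $Y$ count ordered pairs of intersecting good sets, including equal pairs. Then $EZ\ge cM^b\delta^D$.

There are at most $CM^{2b-s}$ pairs sharing $s\ge1$ points. If $s\le LD$, the second set has at least $LD+1$ new points, so both sets are good with probability at most $C\delta^{2D}$. If $s>LD$, that probability is at most $C\delta^D$, and $M^{-s}\le\delta^D/M$. Consequently $EY\le C(EZ)^2/M$.

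Let $H$ be the largest number of disjoint good sets. Turán's bound for the intersection graph gives $Z^2\le HY$. By Cauchy–Schwarz, $EH\ge(EZ)^2/EY\ge cM$. Changing one point changes $H$ by at most one, so the bounded differences inequality completes the proof, after decreasing $c$. ∎

### B.2 Polynomial inequalities

Put $N=16r$. For $q\in V_r$, let $Q(\phi)=q(\cos\phi)$, with the cosine taken coordinatewise. Let $\langle G\rangle$ denote the mean of $|G|$ over the torus. Define

$$\|q\|=N^{d-1}\sum_{a=1}^d\langle\partial_aQ\rangle,\qquad q_\alpha(\zeta)=\frac{\partial^\alpha Q(\zeta)}{\alpha!\,N^{|\alpha|}}.$$

Thus $Q(\zeta+v/N)=\sum_\alpha q_\alpha(\zeta)v^\alpha$. Write $q_{(a)}(\zeta)$ for the coefficient of $v_a$. The seminorm $\|\cdot\|$ vanishes exactly on constants. Let $\|\cdot\|_*$ be the dual norm on functionals that vanish on constants.

We use Bernstein's inequality $\langle G'\rangle\le r\langle G\rangle$ for trigonometric polynomials of degree at most $r$ (Zygmund, 1959, Chapter X). In particular, $\|q\|\le dN^d\|q\|_\infty$.

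**Sampling.** For $u\in\mathbb R^d$, let $\Gamma_u=\{2\pi(i+u)/N:i\in\{0,\dots,N-1\}^d\}$. In one dimension, comparing each grid value with the average over its cell gives

$$\Big|\sum_{\zeta\in\Gamma_u}|G(\zeta)|-N\langle G\rangle\Big|\le2\pi\langle G'\rangle\le\tfrac12N\langle G\rangle.$$

Apply this in each coordinate and use Bernstein's inequality for the higher derivatives. We obtain

$$\sum_{\zeta\in\Gamma_u}\sum_a|q_{(a)}(\zeta)|\ge2^{-d}\|q\|,\qquad \sum_{\zeta\in\Gamma_u}|q_\alpha(\zeta)|\le\frac{2^d}{\alpha!}\|q\|\quad(\alpha\ne0).\tag{10}$$

Since $N>r$, the sum $\sum_{\zeta\in\Gamma_u}q_\alpha(\zeta)$ does not depend on $u$, for any $\alpha$.

Divide $[0,\pi]^d$ into *boxes* of side $2\pi/N$. Their centers belong to $\Gamma_{(1/2,\dots,1/2)}$. Summing the oscillations of $Q$ over the boxes and using (10) gives

$$\max q-\min q\le C\|q\|.\tag{11}$$

**Dilation.** For integers $t\ge0$ with $t^4\le N^2/2$, put $\lambda_t=1-t^4/N^2$ and $q^t(x)=q(\lambda_tx)$. We claim that

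$$\kappa_t^{-1}\|q\|\le\|q^t\|\le\kappa_t\|q\|,\qquad\kappa_t=\exp(Ct^4).\tag{12}$$

In one dimension, $\|G\|_\infty\le(2r+1)\langle G\rangle$. For small $c$, the set where $|\sin\phi|\le c/r$ therefore carries at most half of $\int|G|$. Hence $\langle G\rangle\le Cr\langle G\sin\rangle$. Together with Bernstein's inequality, this gives Markov's inequality

$$\int_{-1}^1|q'|\,\omega\le Cr^2\int_{-1}^1|q|\,\omega\qquad\text{for }\omega=1\text{ and }\omega=(1-x^2)^{-1/2}.$$

Up to normalization, $\langle\partial_aQ\rangle$ is the $L^1$ norm of $\partial q/\partial x_a$ with a product of these weights. The operator $\mathcal D=\sum_ax_a\,\partial/\partial x_a$ preserves $V_r$ and satisfies $\partial_{x_a}\mathcal D=(1+\mathcal D)\partial_{x_a}$. It follows that $\|\mathcal Dq\|\le CN^2\|q\|$. Since $q^t=\exp\{(\log\lambda_t)\mathcal D\}q$ and $|\log\lambda_t|\le2t^4/N^2$, (12) follows.

### B.3 The construction

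We may assume $k\ge\sqrt n$. Otherwise construct $k'=k\lceil\sqrt n/k\rceil\le2\sqrt n$ subsets, which is permitted because $r^{2d}\le n^{2/5}$. Order them by size and assign them cyclically to $k$ groups. The unions have sizes differing by at most one and inherit the error bound.

Set $L=\lceil8d(\gamma+1)\rceil$ and take $b,w,\sigma$ from Lemma 3. Below, $c$ and $C$ depend only on $d$ and $L$. We will choose a small constant $h_0\le1/4$, then a large integer $C_1$, and finally $C_*$. Put

$$K=\lfloor\sqrt k\rfloor,\qquad B=\lceil h_0^{-2}\rceil,\qquad h_t=h_0^{2^t}.$$

The *levels* are $t=0,\dots,\tau$, where $\tau$ is the first index with $h_\tau\le K^{-1/(2d)}$. For large $n$ we have $h_\tau\ge K^{-1/d}$ and $\tau=O(\log\log n)$. Thus (12) applies at all levels, and $\kappa_\tau=n^{o(1)}$.

**Step 1: Teams.** Write the indices $1,\dots,k$ in rows of length $K$. Each column is a *team*. Each complete row is also a team, with any incomplete row added to the last of these. There are at most $3K$ teams, their sizes lie between $K$ and $2K$, and every index belongs to exactly two.

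Any functionals $e_1,\dots,e_k$ that vanish on constants and sum to zero can be decomposed as

$$e_j=\sum_{J\ni j}e_{jJ},\qquad\sum_{j\in J}e_{jJ}=0,\qquad\|e_{jJ}\|_*\le3\max_i\|e_i\|_*.\tag{13}$$

To see this, for $j$ in a complete row let the column part be $K^{-1}$ times the sum of the $e_i$ over the row team of $j$. For other $j$ let it be zero. The row part is what remains.

Give the teams distinct shifts $u_J$ from a cubic lattice in $[1/8,3/8]^d$ with spacing at least $cK^{-1/d}$.

**Step 2: Pools.** For each team $J$, level $t$ and node $\zeta\in\Gamma_{u_J}$, consider the chart

$$v\mapsto\lambda_t\cos(\zeta+h_tv/N),\qquad v\in[-1,1]^d.$$

Every angle here is at distance at least $1/(2N)$ from $\pi\mathbb Z$, so the chart is injective. Let $\nu_{Jt\zeta}$ be the density of the image of a uniform $v$. We claim that

$$\sum_{J,t,\zeta}\nu_{Jt\zeta}(x)\le CKN^{2d}.\tag{14}$$

Fix $t$. An angle vector lies in the cube $\zeta+[-h_t/N,h_t/N]^d$ for at most $C(1+h_tK^{1/d})^d\le CKh_t^d$ pairs $(J,\zeta)$. The total density in angle coordinates is therefore at most $CKN^d$.

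A point $x$ has at most $2^d$ preimages on the torus. On these cubes, the Jacobian factors satisfy

$$\lambda_t|\sin\phi_a|\ge c\big(N^{-2}+\big|\lambda_t-|x_a|\big|\big)^{1/2}.$$

Level $t$ thus contributes at most

$$CKN^{2d}\prod_{a=1}^d\big(1+\big|N^2(1-|x_a|)-t^4\big|\big)^{-1/2}.$$

Since $\sup_y\sum_{t\ge0}(1+|y-t^4|)^{-1/2}<\infty$, summing over $t$ proves (14).

We request $M=C_1K$ points from each $\nu_{Jt\zeta}$. We also request a reserve of $2k$ points from the uniform density on the cosine image of each box. These images have disjoint interiors and volumes at least $cN^{-2d}$.

Index all requests by $l$, with sizes $M_l$ and densities $\nu_l$. By (14), for large $C_*$,

$$\sum_l2M_l\nu_l\le CC_1kN^{2d}\le c_0n.$$

Independently assign each observation $x$ to at most one pool, choosing pool $l$ with probability $2M_l\nu_l(x)/(c_0n)$. By A1, $P$ is $c_0$ times Lebesgue measure plus a nonnegative measure. The first component supplies pool $l$ with a $\operatorname{Bin}(n,2M_l/n)$ number of independent draws from $\nu_l$. This number is at least $M_l$ except with probability at most $e^{-M_l/4}$.

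**Step 3: Blocks.** For each pool $(J,t,\zeta)$ and each direction $a$, take $B$ copies of the lists of Lemma 2, with $|J|$ in place of $K$. For each list entry $z$, select a *block* of $b$ points of the pool whose chart coordinates satisfy

$$\Big\|\sum\psi(v)-w-\sigma z|J|^{-L}\mathbf 1_a\Big\|_\infty\le M^{-L}\le h_t^L.\tag{15}$$

Here $\mathbf 1_a$ is the unit vector of the monomial $v_a$.

The targets in (15) do not depend on the data, and each pool needs at most $2dB(2L+2)K$ blocks. Lemma 3 provides $cM$ disjoint candidates for each target, and a selected block meets at most $b$ of them. For large $C_1$, greedy selection therefore makes all blocks disjoint.

There are polynomially many pools and targets, and $K\ge n^{1/4}/2$. The total failure probability of Steps 2 and 3 is thus at most $\exp(-n^{1/5})$. On failure, return any partition of the required sizes. The remaining steps are deterministic.

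A *deal* at level $t$ gives each member of each team one block from each of that team's lists at this level. Every deal uses all blocks of the level and gives all subsets equally many points. Let $y_{jJ\zeta a}$ be the total of $\sigma z|J|^{-L}$ over the blocks that $j$ receives from the lists for $(J,t,\zeta,a)$.

By Taylor expansion, (10), (12) and (15), the sum of $q$ over the level-$t$ points of subset $j$ equals

$$\Lambda_t(q)+h_t\sum_{J\ni j}\sum_{\zeta\in\Gamma_{u_J}}\sum_ay_{jJ\zeta a}\,q^t_{(a)}(\zeta)+O(B\kappa_th_t^L\|q\|),\tag{16}$$

where

$$\Lambda_t(q)=2dB(2L+2)\sum_{\zeta\in\Gamma_u}\Big\{b\,q_0^t(\zeta)+\sum_{1\le|\alpha|<L}w_\alpha h_t^{|\alpha|}q^t_\alpha(\zeta)\Big\}.$$

Grid sums do not depend on $u$, so $\Lambda_t$ is the same for every subset.

**Step 4: The initial partition.** At every level, choose a deal with all $y_{jJ\zeta a}=0$, as Lemma 2 permits. Among the points outside the blocks, set aside $n\bmod k$ and give them to distinct subsets. The number of points left is divisible by $k$. Because of the reserves, each box contains at least $k$ of them in angle coordinates.

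Order the boxes so that consecutive boxes share a face. At each box, form a chunk from its points and those carried from the previous box. Make the size of the chunk divisible by $k$ by carrying forward fewer than $k$ points of the current box. Nothing is left at the end.

If $\zeta$ is the center of the current box, all points of its chunk have angles $\zeta+v/N$ with $\|v\|_\infty\le3\pi$. Split the chunk by Lemma 1, using the functions $(v/3\pi)^\alpha$, $\alpha\neq0$, ordered by degree. The index of $\alpha$ in this order is at most $2^{d|\alpha|}$. By (10), the sum of $q$ over the chunk points of any subset differs from the average of these sums by at most

$$\sum_\zeta\sum_{\alpha\ne0}(2\cdot2^{d|\alpha|}+4)(3\pi)^{|\alpha|}|q_\alpha(\zeta)|\le C\|q\|.\tag{17}$$

We now have a partition with the required sizes. Define its error functionals by

$$e_j(q)=\sum_{i\in S_j}q(X_i)-m_jP_nq.$$

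They vanish on constants and sum to zero. To bound them, take $q$ with $P_nq=0$. By (11), a point that was set aside contributes at most $C\|q\|$. Together with (16) and (17), this bounds the differences $e_j(q)-e_i(q)$. Averaging over $i$ gives

$$\max_j\|e_j\|_*\le C+CB\sum_{t\ge0}\kappa_th_t^L.\tag{18}$$

**Step 5: Correction.** We change the deals in the order $t=0,\dots,\tau$. Put $c_1=\sigma/(6\cdot2^d)$. Suppose that, before level $t$ is changed,

$$\max_j\|e_j\|_*\le c_1Bh_t/\kappa_t.\tag{19}$$

Decompose the errors as in (13). By (10) and (12),

$$|e_{jJ}(q)|\le\tfrac12\sigma Bh_t\sum_{\zeta\in\Gamma_{u_J}}\sum_a|q^t_{(a)}(\zeta)|.$$

The Hahn–Banach theorem gives numbers $s_{jJ\zeta a}\in[-1/2,1/2]$ such that

$$-e_{jJ}(q)=\sigma Bh_t\sum_{\zeta,a}s_{jJ\zeta a}\,q^t_{(a)}(\zeta)\qquad(q\in V_r).$$

Their averages over $j\in J$ represent the zero functional. After subtracting these averages, we have $\sum_{j\in J}s_{jJ\zeta a}=0$ and $|s_{jJ\zeta a}|\le1$.

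For each $(J,\zeta,a)$, round the numbers $|J|^Ls_{jJ\zeta a}$ up or down to integers with sum zero. Use Lemma 2 to realize these integers in each of the $B$ copies of the lists. The new deal has

$$y_{jJ\zeta a}=\sigma Bs_{jJ\zeta a}+O(BK^{-L}),\qquad K^{-L}\le h_t^L.$$

Apply (16) to the old and new deals. The change cancels $e_j$ up to the remainders in (16) and the rounding error, which is bounded using (10) and (12). The new errors therefore satisfy

$$\max_j\|e_j\|_*\le CB\kappa_th_t^L.\tag{20}$$

Choose $h_0$ so small that

$$C+CB\sum_{t\ge0}\kappa_th_t^L\le c_1Bh_0,\qquad C\kappa_t\kappa_{t+1}h_t^{L-2}\le c_1\quad\text{for all }t\ge0.$$

This is possible because $Bh_0\ge1/h_0$, $L\ge3$, $h_t=h_0^{2^t}$ and $\log\kappa_t=O(t^4)$. The first inequality and (18) give (19) at level zero. The second and (20) carry (19) to the next level.

After level $\tau$,

$$\max_j\|e_j\|_*\le n^{o(1)}K^{-L/(2d)}\le n^{-\gamma-1+o(1)}.$$

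Finally, $P_{S_j}q-P_nq=e_j(q)/m_j$, and $\|q\|\le dN^d\|q\|_\infty\le m_j\|q\|_\infty$ for large $C_*$. This proves Theorem 3. ∎

## Appendix C: Proof of Theorem 2

Let $m=\lfloor c(\log n)^{2d}\rfloor$. Below, $c'$ and $C$ denote positive constants independent of $n$.

**Step 1: Every small subset misses a polynomial.** For integers $s\ge1$, define

$$\Phi_s(\cos\phi)=\Big\{\frac{\sin(s\phi/2)}{s\sin(\phi/2)}\Big\}^6,\qquad G_s(x)=\prod_a\Phi_s(x_a).$$

The polynomial $\Phi_s$ has degree $3(s-1)$. For $0\le\phi\le\pi$, its value at $\cos\phi$ lies between zero and $\min\{1,(\pi/(s\phi))^6\}$, and it is at least $(2/\pi)^6$ when $\phi\le\pi/s$. Since the density of $P$ is bounded above and below,

$$c's^{-2d}\le PG_s\le Cs^{-2d},\qquad P\Big\{G_s\sum_a(1-x_a)\Big\}\le Cs^{-2d-2}.$$

Choose $s\le Cm^{1/(2d)}$ such that $PG_s\le(2/\pi)^{6d}/(2m)$. For a large fixed integer $\lambda$, the polynomial

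$$H(x)=\Big\{s^{-2}-\sum_a(1-x_a)\Big\}G_{\lambda s}(x)$$

then has $PH\ge c's^{-2d-2}$, which is at least a constant times $m^{-2}$.

Let $S$ be a nonempty subset with at most $m$ points. If one of them has $\sum_a(1-x_a)\le s^{-2}$, then $P_SG_s\ge(2/\pi)^{6d}/m$. Otherwise $P_SH\le0$. In either case, one of $G_s$ and $H$ is integrated with error at least $c'm^{-2}$.

Both polynomials are bounded by $2d+1$, so their Chebyshev coefficients are bounded. Their expansions use at most $C\sqrt m$ indices, all with $|\alpha|\le Cm^{1/(2d)}$. Thus every subset has error at least $c'm^{-5/2}$ on one of these $T_\alpha$. By the pigeonhole principle, for every admissible partition one of these indices satisfies

$$\Delta(T_\alpha)\ge c'm^{-3},\qquad\text{where }\ \Delta(F)^2=\frac1k\sum_j(P_{S_j}F-PF)^2.\tag{21}$$

**Step 2: A fixed analytic function.** Let $F=\sum_\alpha\xi_\alpha(2\rho)^{-|\alpha|}T_\alpha$, where the $\xi_\alpha$ are independent and uniform on $[-1,1]$. This function is holomorphic near $\mathcal E_\rho^d$, bounded by $2^d$ on $\mathcal E_\rho^d$, and almost surely nonconstant.

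Condition on the data, the partition, and all coefficients except the one in (21). Since $\Delta$ is a seminorm, the values of $\xi_\alpha$ for which $\Delta(F)\le n^{-1/8}$ lie in an interval of length at most $Cm^3(2\rho)^{|\alpha|}n^{-1/8}$. If $c$ is small, then $(2\rho)^{|\alpha|}\le n^{1/16}$ and this length tends to zero.

By Fubini's theorem and passage to a subsequence, we can fix a nonconstant $F$ such that

$$\Pr\{\Delta(F)>n^{-1/8}\}\to1\tag{22}$$

along that subsequence.

**Step 3: The model.** Take the family with density $\exp\{\eta F(x)-A(\eta)\}$ relative to $P$, and give $\eta$ the uniform prior on $[-1,1]$. The true value is zero, and A2 holds for large $n$. On this interval, $A''$ lies between positive constants $a_1$ and $a_2$.

For a subset $S$, the powered posterior has density proportional to $e^{-U(\eta)}$, where $U(\eta)=n\{A(\eta)-\eta P_SF\}$. Let $\hat\eta$ be its mode. The first-order conditions, the identity $A'(0)=PF$ and the boundedness of $F$ give

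$$c'|P_SF-PF|\le|\hat\eta|\le C|P_SF-PF|,$$

including when the mode is an endpoint.

Moreover, $U'(\eta)(\eta-\hat\eta)\ge na_1(\eta-\hat\eta)^2$. Integration by parts shows that the left side has posterior expectation at most one. Hence $E(\eta-\hat\eta)^2\le1/(na_1)$.

Applying these bounds to the full sample gives $E_\pi\eta^2=O_p(n^{-1})$. Applying them to the subsets gives

$$R_n:=\frac1k\sum_jE_{\tilde\pi_j}\eta^2-E_\pi\eta^2\ge c'\Delta(F)^2-O_p(n^{-1}).$$

By (22), $R_n\ge c'n^{-1/4}/2$ with probability tending to one along the subsequence.

Parametrize the family by $\theta=\eta+\beta\eta^2$ with $\beta\in[0,1/4]$. This is a smooth increasing change of variable, so (i) holds with $\theta^*=0$. The error $E_{\tilde\pi}\theta-E_\pi\theta$ is affine in $\beta$ with slope $R_n$. For uniform $\beta$ and $R_n>0$, its absolute value is below $n^{-1/3}$ with conditional probability at most $8n^{-1/3}/R_n$. This bound tends to zero in probability along the subsequence. A second application of Fubini's theorem fixes $\beta$ and a further subsequence for which (ii) holds. ∎
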